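# Joint Training meets Convexity: Global Convergence and Implicit Bias of Forward–Backward Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion samplers and bridges are trained by minimising the KL divergence between a forward and a backward diffusion. We prove an exact identity showing that this loss satisfies the tangent inequality of a convex function, jointly in both drifts, when the gradient is paired in the norm of the comparison point. For simultaneous mirror and gradient steps in function space, on a flat torus, this has three consequences. First, unconstrained training converges from every initialisation to a single bridge, which we identify. It solves a Schrödinger problem whose prior is the initialisation, tilted by the score errors accumulated during training. Second, a decaying penalty removes this bias and recovers the true Schrödinger bridge at rate $1/n$. Third, training of Controlled Monte Carlo Diffusions converges at a polynomial rate for every smooth target, without any isoperimetric assumption.

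## 1 Introduction

Vargas et al. (2024) organise diffusion-based inference and entropic optimal transport around one objective, a divergence between two diffusions that run in opposite time directions. Their theory describes its minimisers. Here we ask whether training finds a minimiser, and which one.

**Forward and backward diffusions.** We work on the torus $\mathbb T=\mathbb R^d/\Lambda\mathbb Z^d$, of any side length $\Lambda$, with smooth positive probability densities $\mu,\nu$. A *drift* is a vector field on $[0,T]\times\mathbb T$ that is smooth except for finitely many jumps in time. A pair of drifts $z=(a,b)$ defines path measures by

$$
\mathbb Q^a:\ \ \mathrm dY_t=a_t(Y_t)\,\mathrm dt+\overrightarrow{\mathrm d}W_t,\ \ Y_0\sim\mu,
\qquad
\mathbb P^b:\ \ \mathrm dY_t=b_t(Y_t)\,\mathrm dt+\overleftarrow{\mathrm d}W_t,\ \ Y_T\sim\nu .
$$

The second equation means that $Y_{T-t}$ is a diffusion with drift $-b_{T-t}$. Other constant noise levels reduce to this one by rescaling time. The loss is

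$$
\mathcal L(z)=D_{\rm KL}(\mathbb Q^a\|\mathbb P^b). \tag{1}
$$

**Families of samplers.** Fix an initial pair $z_0$ and a linear subspace $E\subset\mathbb R^{2d}$. Let $\mathcal Z$ be the set of pairs for which $z-z_0$ takes values in $E$.

| $E$ | Learned quantity | Examples |
|---|---|---|
| $\{0\}\times\mathbb R^d$ | backward drift | score-based generative models |
| $\mathbb R^d\times\{0\}$ | forward drift | denoising diffusion samplers |
| $\{(v,v)\}$ | one shared control | Controlled Monte Carlo Diffusions (CMCD) |
| $\mathbb R^{2d}$ | both drifts | diffusion normalising flows, general bridges |

**Nonuniqueness and simultaneous updates.** In the last row, (1) has infinitely many minimisers. Vargas et al. show that exact alternating minimisation (EM) coincides with iterative proportional fitting (IPF), and so selects a Schrödinger bridge. Updating both drifts together is cheaper and widely used (Zhang & Chen, 2021; Chen et al., 2022; Richter & Berner, 2024). Vargas et al. warn that it may be unstable, and they expect no optimality property of its limit. They propose starting at the Schrödinger prior as a heuristic. For CMCD they prove that the minimiser is unique, but do not analyse training.

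**Outline and contributions.** Section 2 gives the tangent inequality (Theorem 2.1). Section 3 derives one convergence bound for all families in the table (Theorem 3.1). Section 3.1 proves that unconstrained training has a limit, identifies it (Theorem 3.2), and corrects its bias (Theorem 3.4). Section 3.2 treats CMCD (Theorem 3.5). Section 4 shows by example that small step sizes do not remove the bias. The remaining proofs are in the appendices.

## 2 From path divergences to a tangent inequality

### 2.1 Forward-backward Radon–Nikodym derivatives

Let $\mathbb B$ be Brownian motion started from Lebesgue measure on $\mathbb T$. We identify path measures with their densities relative to $\mathbb B$, which gives meaning to their geometric means. Girsanov's theorem yields (Vargas et al., 2024, Proposition 2.2)

$$
\begin{aligned}
\ln\mathbb Q^a&=\ln\mu(Y_0)+\int_0^T a\cdot\overrightarrow{\mathrm d}Y-\tfrac12\int_0^T|a|^2\mathrm dt,\\
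\ln\mathbb P^b&=\ln\nu(Y_T)+\int_0^T b\cdot\overleftarrow{\mathrm d}Y-\tfrac12\int_0^T|b|^2\mathrm dt,
\end{aligned}\tag{2}
$$

where $\int b\cdot\overleftarrow{\mathrm d}Y=\int b\cdot\overrightarrow{\mathrm d}Y+\int\nabla\cdot b\,\mathrm dt$.

Let $\rho_t$ be the marginals of $\mathbb Q^a$. By Nelson's relation (Nelson, 1967), $\mathbb Q^a$ is also the backward diffusion with terminal law $\rho_T$ and drift

$$\bar a=a-\nabla\ln\rho .$$

Primes refer to a second pair $z'$, which defines the inner product

$$\langle u,v\rangle_{z'}=\int_0^T\!\!\int_{\mathbb T}u\cdot v\,\rho'_t\,\mathrm dx\,\mathrm dt .$$

Applying (2) in each time direction gives

$$
\begin{aligned}
D_{\rm KL}(\mathbb Q^{a'}\|\mathbb Q^a)&=\tfrac12\|a'-a\|_{z'}^2=D_{\rm KL}(\rho'_T\|\rho_T)+\tfrac12\|\bar a'-\bar a\|_{z'}^2,\\
D_{\rm KL}(\mathbb Q^{a'}\|\mathbb P^b)&=D_{\rm KL}(\rho'_T\|\nu)+\tfrac12\|\bar a'-b\|_{z'}^2 .
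\end{aligned}\tag{3}
$$

### 2.2 The joint gradient and hidden convexity

Define the cost-to-go

$$
J_t(x)=\mathbb E_{\mathbb Q^a}\Big[\int_t^T\big(\tfrac12|a-b|^2-\nabla\cdot b\big)\mathrm ds-\ln\nu(Y_T)\,\Big|\,Y_t=x\Big],
$$

and let $G(z)=(G^+,G^-)$, where

$$G^+=a-b+\nabla J,\qquad G^-=b-\bar a .$$

The component $G^-$ is the score-matching residual.

**Theorem 2.1 (Hidden convexity).** *For any two pairs $z,z'$,*

$$
\mathcal L(z')=\mathcal L(z)+\langle G(z),z'-z\rangle_{z'}+\mathcal B(z',z), \tag{4}
$$

*where*

$$
\mathcal B(z',z)=D_{\rm KL}(\rho'_T\|\rho_T)+\tfrac12\|G^-(z')-G^-(z)\|_{z'}^2\ \ge 0 .
$$

*Proof.* Compute the mean of $\ln(\mathbb Q^a/\mathbb P^b)$ under $\mathbb Q^{a'}$ once in each time direction; see Appendix A. ∎

The remainder $\mathcal B$ is of second order in $z'-z$, so $G(z)$ is the gradient of $\mathcal L$ for $\langle\cdot,\cdot\rangle_z$. Identity (4) differs from ordinary convexity because its inner product belongs to $z'$. Convergence proofs keep $z'$ fixed, so they are unaffected.

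**Corollary 2.2.** *Every critical point of $\mathcal L$ on $\mathcal Z$ is a global minimiser on $\mathcal Z$. Let $\Pi_E$ be the orthogonal projection onto $E$. Any smooth solution of $\partial_sz_s=-\Pi_EG(z_s)$ satisfies, while it exists,*

$$
\mathcal L(z_s)\le\inf_{z'\in\mathcal Z}\Big\{\mathcal L(z')+\frac{\|z_0-z'\|_{z'}^2}{2s}\Big\}. \tag{5}
$$

**Remark 1 (Role of the backward drift).** For fixed $b$, (4) is the performance difference lemma of Kakade & Langford (2002). Its use with comparator-weighted distances is familiar from natural policy gradients (Agarwal et al., 2021). That argument requires a running cost that is pointwise convex in the control. When $b$ is learned, the cost contains $\nabla\cdot b$. Time reversal is what turns the resulting terms into a square.

## 3 Updating both drifts at once

**Framework 1 (Simultaneous training).** Choose step sizes $\alpha\in(0,1)$ and $\beta\in(0,1]$. From the current pair $z=(a,b)$, compute in parallel

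$$
a^+=\operatorname*{arg\,min}_{\tilde a}\Big\{\mathcal L(\tilde a,b)+\tfrac{1-\alpha}{\alpha}D_{\rm KL}(\mathbb Q^{\tilde a}\|\mathbb Q^a)\Big\},
\qquad b^+=b-\beta G^-(z). \tag{6}
$$

The next iterate is $\Pi z^+$, the pointwise orthogonal projection of $z^+=(a^+,b^+)$ onto $z_0+E$.

The backward update is a gradient step. The forward update is a mirror descent step: it reweights paths by $(\mathbb P^b/\mathbb Q^a)^\alpha$ and keeps the initial law, as in trust-region samplers (Blessing et al., 2025). It satisfies $a^+=a-\alpha G^++O(\alpha^2)$. Small steps therefore discretise the flow of Corollary 2.2, while unit steps are the two halves of EM.

Write $\mathcal L_\alpha(z)$ for the minimum value in (6), and $D_{1-\alpha}$ for the Rényi divergence of order $1-\alpha$. Appendix B shows that

$$
\tfrac{1-\alpha}2\|\mathbb Q^a-\mathbb P^b\|_1^2\le D_{1-\alpha}(\mathbb Q^a\|\mathbb P^b)\le\mathcal L_\alpha(z),
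\qquad \mathcal L(a^+,b)\le\mathcal L_\alpha(z)\le\mathcal L(z). \tag{7}
$$

Below, $\mathbb Q_k$, $\mathbb P_k$, $\rho^k$ and $G_k^-$ belong to the iterate $z_k$.

**Theorem 3.1 (Global convergence).** *Let $\alpha=\beta\in(0,1)$ and $z'\in\mathcal Z$. Suppose that the updates are computed with errors $\|z_{k+1}-\Pi z_k^+\|_{z'}\le\varepsilon_k$. Then*

$$
\Big(\frac1n\sum_{k<n}\big[\mathcal L_\alpha(z_k)+D_{\rm KL}(\rho'_T\|\rho^k_T)\big]\Big)^{1/2}
\le\Big(\frac{\mathcal L(z')}{1-\alpha}+\frac{\|z_0-z'\|^2_{z'}}{2\alpha n}\Big)^{1/2}+\frac{\sum_{k<n}\varepsilon_k}{\sqrt{2\alpha n}} .
$$

No smoothness constant, mixing time or dimension enters, except through the comparator $z'$. If $\rho_T'=\nu$, the bound also controls the mass-covering divergence $D_{\rm KL}(\nu\|\rho_T^k)$, although (1) is a mode-seeking loss. Unless errors are mentioned, updates are exact from now on.

### 3.1 Entropic optimal transport: which bridge is selected?

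In this subsection $E=\mathbb R^{2d}$. A *bridge* is a path measure with endpoint marginals $\mu$ and $\nu$. A small loss does not by itself prevent the iterates from wandering among bridges, or from becoming singular. Neither happens.

**Theorem 3.2 (Implicit bias).** *Let $z_0$ be arbitrary, $\alpha\in(0,1)$ and $\beta\in(0,1]$. Set*

$$
\theta=\frac{\beta}{\alpha+\beta},\qquad
V_t(x)=\frac{\alpha\beta(1-\beta)}{2(\alpha+\beta)}\sum_{k\ge0}|G^-_k(t,x)|^2,\qquad
\mathbb K=e^{\int_0^TV_t(Y_t)\mathrm dt}\;\mathbb Q_0^{\theta}\,\mathbb P_0^{1-\theta}.
$$

*Then $V\in L^1([0,T]\times\mathbb T)$, and both $\mathbb Q_n$ and $\mathbb P_n$ converge in total variation to one bridge*

$$\mathbb S=\xi(Y_0)\,\eta(Y_T)\,\mathbb K,\qquad \ln\xi\in L^1(\mu),\quad\ln\eta\in L^1(\nu).$$

*This bridge is the unique minimiser of $D_{\rm KL}(\cdot\|\mathbb K)$ among all bridges.*

Simultaneous training thus solves a Schrödinger problem. Its prior is a geometric mean of the two initial processes, with a reward for visiting states where the backward drift lagged behind the true time reversal.

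Now fix a prior drift $f$. The Schrödinger bridge $\mathbb S^*$ minimises $D_{\rm KL}(\cdot\|\mathbb Q^f)$ among bridges. The transition density of $\mathbb Q^f$ is smooth and positive, so $\mathbb S^*$ exists and has the form

$$\mathbb S^*=e^{\varphi(Y_0)+\psi(Y_T)}\mathbb Q^f$$

with smooth $\varphi,\psi$ (Léonard, 2014). As a Doob transform, it corresponds to a pair $z^*$ with $\mathcal L(z^*)=0$.

**Corollary 3.3 (Starting at the prior).** *Let $z_0=(f,\bar f)$. Then $\mathbb S=\mathbb S^*$ if and only if $V$ is almost everywhere a function of $t$ alone. In particular, $\beta=1$ gives $\mathbb S^*$ for every $\alpha$.*

For $\beta<1$ this condition can fail (Section 4). To repair it, replace the forward update by

$$
a^+=\operatorname*{arg\,min}_{\tilde a}\Big\{(1-\alpha-\lambda)D_{\rm KL}(\mathbb Q^{\tilde a}\|\mathbb Q^a)+\alpha\mathcal L(\tilde a,b)+\lambda D_{\rm KL}(\mathbb Q^{\tilde a}\|\mathbb Q^f)\Big\}. \tag{8}
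$$

**Theorem 3.4 (Recovering the Schrödinger bridge).** *Use (8) with $\alpha=\beta\le\frac12$ and arbitrary $z_0$. Put $\Omega=\max\psi-\min\psi$ and*

$$\mathcal E_n=D_{\rm KL}(\mathbb S^*\|\mathbb Q_n)+D_{\rm KL}(\mathbb S^*\|\mathbb P_n).$$

1. *With the schedule $\lambda_n=6\alpha/(\alpha n+6)$,*
$$\mathcal E_n\le\frac{9\,\Omega^2}{2(\alpha n+6)}+\frac{54\,\mathcal E_0}{(\alpha n+6)^2}.$$
2. *With a constant $\lambda\in(0,\alpha]$ and an error of at most $\varepsilon$ in $\|\cdot\|_{z^*}$ at every step,*
$$\limsup_{n\to\infty}\sqrt{\mathcal E_n}\le\Omega\sqrt{\frac{3\lambda}{8\alpha}}+\frac{6\varepsilon}{\lambda}.$$

The schedule in part 1 requires no knowledge of $\mu$ or $\nu$. Part 2 shows that errors do not accumulate. Vargas et al. introduce a Hamilton–Jacobi–Bellman regulariser to permit joint updates and to keep the prior from being forgotten. Update (8) achieves both with an ordinary energy penalty.

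### 3.2 Score-based annealing: CMCD without isoperimetry

Let $(\pi_t)$ be a smooth curve of positive probability densities from $\mu$ to $\nu$. CMCD is the family

$$a=\tfrac12\nabla\ln\pi+v,\qquad b=-\tfrac12\nabla\ln\pi+v,$$

which we initialise at $v=0$. All iterates are then gradient fields, as the original method requires (see the formula for $a^+$ in Appendix B).

Taking the zero-loss control $\nabla\phi^*$ as comparator in Theorem 3.1 gives the rate $\mathcal A/(\alpha n)$, where $\mathcal A=\iint|\nabla\phi^*|^2\pi_t$ is the action of the curve. The action can be exponentially large when the curve moves mass between separated modes (Máté & Fleuret, 2023; Guo et al., 2025). A better comparator removes this dependence.

**Theorem 3.5 (Polynomial convergence of CMCD).** *Let $\Gamma=\sup_{t,x}|\nabla\ln\pi_t(x)|$ and $B=\int_0^T\|\partial_t\ln\pi_t\|_\infty\mathrm dt$. If $\alpha=\beta\le\frac12$ and $s=\alpha n\ge1$, then*

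$$
\frac1n\sum_{k<n}\big[\mathcal L_\alpha(z_k)+D_{\rm KL}(\nu\|\rho_T^k)\big]\le\frac{11B+14\,\Gamma\Lambda\sqrt d}{\sqrt s}+\frac{4d\Lambda^2}{Ts}.
$$

*For $s\ge1$, the same right-hand side bounds $\mathcal L(z_s)$ along any smooth solution of the gradient flow.*

For example, take $\mu$ uniform and $\pi_t\propto\nu^{t/T}$, with $\ln\nu$ $\Gamma$-Lipschitz. Then $B\le\Gamma\Lambda\sqrt d/2$, and accuracy $\epsilon\le 1$ is reached in training time

$$s=O\Big(1+\frac{\Gamma^2\Lambda^2d}{\epsilon^2}+\frac{d\Lambda^2}{T\epsilon}\Big),$$

whatever the number and separation of the modes.

The comparator does not have marginals $\pi_t$. It stays close to $\pi_t$ only in relative Fisher information, and it corrects the mode weights just before time $T$. By (3), the path-space loss asks for nothing more.

**Remark 2 (Further related work).** Exact alternating KL minimisation was analysed by Csiszár & Tusnády (1984), and partial EM steps were proposed by Neal & Hinton (1998). Mirror descent gives $1/n$ rates for IPF (Léger, 2021; Aubin-Frankowski et al., 2022). It also leads to damped and continuous-time versions built on exact time reversals (Karimi et al., 2024), which are close to our case $\beta=1$. Koshizuka et al. (2026) combine trust regions with IPF half-steps. De Bortoli et al. (2024) update bridges online with a different objective, using samples from both marginals. The decaying penalty in (8) is the anchoring device of Halpern (1967). To our knowledge, the joint identity (4), the limit under a lagging backward drift, and the CMCD rate are new.

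## 4 An example: the bias survives small steps

Take $d=1$, $\Lambda=2\pi$, $\mu$ uniform, $\nu\propto e^{\epsilon\cos x}$ and $f=0$. Start at the prior, $z_0=(0,0)$, and let $\alpha=\beta\in(0,1)$.

**Proposition 4.1.** *As $\epsilon\to0$, we have $\epsilon^{-2}V\to c_\alpha e^{-t}\sin^2x$ in $L^1$, where $c_\alpha>0$ and*

$$\lim_{\alpha\to0}c_\alpha=\frac1{16(e^T-1)}.$$

*Hence, for each $\alpha$, $\mathbb S\ne\mathbb S^*$ for all sufficiently small $\epsilon\neq0$.*

*Proof.* Put $r=e^{-T/2}$. Each update solves linear parabolic equations, so each iterate depends smoothly on $\epsilon$. By induction, up to additive constants and terms of order $\epsilon^2$,

$$
\ln\mathbb Q_n=\epsilon p_n(\cos Y_T-r\cos Y_0),\qquad
\ln\mathbb P_n=\epsilon\cos Y_T+\epsilon q_n(\cos Y_0-r\cos Y_T),
$$

and $G_n^-=\epsilon(q_n+rp_n)e^{-t/2}\sin x$. Here $p_0=q_0=0$, and (6) gives

$$p_{n+1}=(1-\alpha)p_n+\alpha(1-rq_n),\qquad q_{n+1}=(1-\alpha)q_n-\alpha rp_n .$$

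This recursion converges to the solution of $p+rq=1$, $q+rp=0$. Diagonalising it gives

$$y_n:=q_n+rp_n=\tfrac12\big[(1-\alpha(1-r))^n-(1-\alpha(1+r))^n\big].$$

The pair $z^*$ is also smooth in $\epsilon$, by the implicit function theorem for the Schrödinger system: the linearisation $I-e^{T\Delta}$ is invertible on mean-zero functions. Its first-order coefficients solve the same two equations. Hence

$$\lim_{N\to\infty}\lim_{\epsilon\to0}\epsilon^{-2}\|z_N-z^*\|_{z^*}^2=0 .$$

By (12) in Appendix B, this controls the tail of the series defining $V$, so we may pass to the limit term by term. We obtain $c_\alpha=\frac{\alpha(1-\alpha)}4\sum_ny_n^2>0$. Summing the geometric series gives $\alpha\sum_n y_n^2\to r^2/(4(1-r^2))$ as $\alpha\to0$. Functions of $t$ alone form a closed subspace of $L^1$, so Corollary 3.3 gives the last claim. ∎

## 5 Discussion

In function space, nonuniqueness does not make joint training unstable, and separated modes do not make CMCD training exponentially slow. Unconstrained joint training converges to a definite bridge, and a simple penalty makes that bridge the prescribed one.

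Three limitations should be kept in mind.

- **These are bounds on the number of updates, not polynomial-time samplers.** An update needs conditional expectations at states that the current sampler may rarely visit, and Theorem 3.1 measures errors under the comparator. The results place the difficulty in estimating and representing the updates.
- **The unconditional theorems use the mirror step (6).** For the plain gradient flow we prove (5), but not global existence.
- **We work on a torus.** Extending the results to $\mathbb R^d$ requires tail estimates for the iterates.

## A The tangent inequality (Section 2)

All drifts are bounded. The measures $\mathbb Q^a$ and $\mathbb P^b$ are therefore equivalent to $\mathbb B$, and the Brownian integrals below are true martingales.

### A.1 Proof of Theorem 2.1

Let $\ell=\ln(\mathbb Q^a/\mathbb P^b)$. All norms and inner products are those of $z'$.

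*Forward in time.* By (2),

$$
\ell=\ln\frac{\mu(Y_0)}{\nu(Y_T)}+\int_0^T(a-b)\cdot(\overrightarrow{\mathrm d}Y-a\,\mathrm dt)+\int_0^T\big(\tfrac12|a-b|^2-\nabla\cdot b\big)\mathrm dt .
$$

Itô's formula and the backward Kolmogorov equation for $J$ turn this into

$$\ell=(\ln\mu+J_0)(Y_0)+\int_0^TG^+\cdot(\overrightarrow{\mathrm d}Y-a\,\mathrm dt).$$

Taking the mean under $\mathbb Q^a$ shows that $\int(\ln\mu+J_0)\,\mathrm d\mu=\mathcal L(z)$. Taking it under $\mathbb Q^{a'}$ then gives

$$\mathbb E_{\mathbb Q^{a'}}\ell=\mathcal L(z)+\langle G^+,a'-a\rangle. \tag{9}$$

*Backward in time.* Subtracting the two lines of (3) gives

$$
\mathbb E_{\mathbb Q^{a'}}\ell=D_{\rm KL}(\rho'_T\|\nu)-D_{\rm KL}(\rho'_T\|\rho_T)+\tfrac12\|b-\bar a'\|^2-\tfrac12\|\bar a-\bar a'\|^2 .
$$

Write $g=G^-(z)$ and $g'=G^-(z')$. Since $\bar a=b-g$ and $\bar a'=b'-g'$, the last two terms equal

$$
\langle g,b-b'+g'\rangle-\tfrac12\|g\|^2=\langle g,b-b'\rangle+\tfrac12\|g'\|^2-\tfrac12\|g-g'\|^2 .
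$$

By (3), $\mathcal L(z')=D_{\rm KL}(\rho_T'\|\nu)+\frac12\|g'\|^2$. Hence

$$\mathbb E_{\mathbb Q^{a'}}\ell=\mathcal L(z')+\langle G^-(z),b-b'\rangle-\mathcal B(z',z). \tag{10}$$

Equating (9) and (10) proves (4). ∎

### A.2 Proof of Corollary 2.2

At a critical point $\Pi_EG=0$ pointwise, because $\rho>0$. The linear term in (4) then vanishes for every $z'\in\mathcal Z$.

Along the flow, (4) gives $\frac{\mathrm d}{\mathrm ds}\frac12\|z_s-z'\|^2_{z'}\le\mathcal L(z')-\mathcal L(z_s)$. Integrate, and use that $\mathcal L(z_s)$ is nonincreasing. ∎

## B The simultaneous step (Section 3)

### B.1 Geometric means

Let $\omega_1,\omega_2,\omega_3\ge0$ sum to one, and let $\mathbb M=(\mathbb Q^a)^{\omega_1}(\mathbb P^b)^{\omega_2}(\mathbb Q^f)^{\omega_3}$. Put

$$
c=\omega_1a+\omega_2b+\omega_3f,\qquad U=\tfrac12\big(\omega_1|a|^2+\omega_2|b|^2+\omega_3|f|^2-|c|^2\big)-\omega_2\nabla\cdot b .
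$$

By (2),

$$\mathbb M=\mu(Y_0)^{-\omega_2}\,\nu(Y_T)^{\omega_2}\,e^{-\int_0^T U\mathrm dt}\,\mathbb Q^c .$$

In particular, the endpoint density of $\mathbb M$ is bounded above and below by positive constants.

Let $h>0$ solve $\partial_th+c\cdot\nabla h+\frac12\Delta h=Uh$ with $h_T=\nu^{\omega_2}$. Then $a^+=c+\nabla\ln h$ is a drift, and Doob's transform gives

$$\mathbb Q^{a^+}=e^{u(Y_0)}\mathbb M,\qquad u=\omega_2\ln\mu-\ln h_0 .$$

Thus every probability measure $\mathbb R$ on paths with initial law $\mu$ satisfies

$$
\omega_1D_{\rm KL}(\mathbb R\|\mathbb Q^a)+\omega_2D_{\rm KL}(\mathbb R\|\mathbb P^b)+\omega_3D_{\rm KL}(\mathbb R\|\mathbb Q^f)=D_{\rm KL}(\mathbb R\|\mathbb Q^{a^+})+\int u\,\mathrm d\mu. \tag{11}
$$

This identifies the minimisers in (6) and (8).

For (6), take $\omega=(1-\alpha,\alpha,0)$. Then

$$\int u\,\mathrm d\mu=\alpha\mathcal L_\alpha(z),\qquad u(Y_0)=-\ln\mathbb E_{\mathbb Q^a}[e^{-\alpha\ell}\mid Y_0].$$

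Jensen's inequality gives $\mathcal L_\alpha\ge D_{1-\alpha}$. The first inequality in (7) is Pinsker's inequality for Rényi divergences (van Erven & Harremoës, 2014). The last two follow from the definition of $\mathcal L_\alpha$. Differentiating the equation for $h$ at $\alpha=0$ gives $\ln h=-\alpha J+O(\alpha^2)$, and so $a^+=a-\alpha G^++O(\alpha^2)$.

### B.2 A one-step identity

Fix $z'$, keep the notation $g,g'$ of Appendix A, and put

$$\Psi(z)=\tfrac1{2\alpha}\|a-a'\|_{z'}^2+\tfrac1{2\beta}\|b-b'\|_{z'}^2 .$$

By (3) and (11) with $\mathbb R=\mathbb Q^{a'}$, the forward step changes $\Psi$ by $\mathbb E_{\mathbb Q^{a'}}\ell-\mathcal L_\alpha(z)$. The backward step changes it by $-\langle g,b-b'\rangle+\frac\beta2\|g\|^2$. Adding these and using (10),

$$
\Psi(z^+)-\Psi(z)=\mathcal L(z')-\mathcal L_\alpha(z)-D_{\rm KL}(\rho'_T\|\rho_T)+\tfrac\beta2\|g\|^2-\tfrac12\|g-g'\|^2 .
$$

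For unconstrained training take $z'=z^*$, so that $\mathcal L(z')=0$ and $g'=0$. Summing over the iterates gives

$$
\sum_{k\ge N}\Big[\mathcal L_\alpha(z_k)+\tfrac{1-\beta}2\|G_k^-\|^2_{z^*}\Big]\le\Psi(z_N). \tag{12}
$$

### B.3 Proof of Theorem 3.1

Maximising over $g$ gives

$$\tfrac\alpha2\|g\|^2-\tfrac12\|g-g'\|^2\le\tfrac{\alpha}{2(1-\alpha)}\|g'\|^2\le\tfrac\alpha{1-\alpha}\mathcal L(z').$$

The pointwise projection $\Pi$ fixes $z'$ and is nonexpansive for $\|\cdot\|_{z'}$. Let $e_k\ge0$ be the summand in the theorem, and let $C=2\alpha\mathcal L(z')/(1-\alpha)$. The one-step identity yields

$$\|\Pi z_k^+-z'\|^2\le\|z_k-z'\|^2-2\alpha e_k+C .$$

Set $m_k^2=\|z_k-z'\|^2+2\alpha\sum_{j<k}e_j$. The triangle inequality gives $m_{k+1}\le(m_k^2+C)^{1/2}+\varepsilon_k$. By induction,

$$m_n\le(m_0^2+nC)^{1/2}+\sum_{k<n}\varepsilon_k .$$

Divide by $\sqrt{2\alpha n}$. ∎

## C Schrödinger bridges (Section 3.1)

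### C.1 Proof of Theorem 3.2

By (12) and (7), $V\in L^1$ and $\|\mathbb Q_n-\mathbb P_n\|_1\to0$. Let $\mathbb M_n=\mathbb Q_n^\theta\mathbb P_n^{1-\theta}$. This measure has mass at most one, and its density lies between those of $\mathbb Q_n$ and $\mathbb P_n$. Its endpoint marginals therefore converge in $L^1$ to $\mu$ and $\nu$. It suffices to prove that $\mathbb M_n$ converges.

*Step 1: a conservation law.* Let $\ell_k=\ln(\mathbb Q_k/\mathbb P_k)$. Appendix B.1 gives

$$\ln\mathbb Q_{k+1}=\ln\mathbb Q_k-\alpha\ell_k+u_k(Y_0),\qquad\textstyle\int u_k\,\mathrm d\mu\ge0 .$$

Insert $b_{k+1}=(1-\beta)b_k+\beta\bar a_k$ into (2) and use Nelson's relation for $\mathbb Q_k$. This gives

$$
\ln\mathbb P_{k+1}=\ln\mathbb P_k+\beta\ell_k+\beta\ln\frac{\nu}{\rho_T^k}(Y_T)+\frac{\beta(1-\beta)}2\int_0^T|G_k^-|^2\mathrm dt .
$$

Since $\theta\alpha=(1-\theta)\beta$, the terms in $\ell_k$ cancel in $\ln\mathbb M_{k+1}$. Hence

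$$
\mathbb M_n=\xi_n(Y_0)\,\eta_n(Y_T)\,\mathbb K_n,\qquad\textstyle\int\ln\xi_n\,\mathrm d\mu\ge0,\quad\int\ln\eta_n\,\mathrm d\nu\ge0 .
$$

Here $\mathbb K_n$ is defined like $\mathbb K$, with the sum restricted to $k<n$. Thus $\mathbb M_0\le\mathbb K_n\uparrow\mathbb K$.

*Step 2: bounds on the endpoint factors.* By Appendix B.1, the endpoint law of $\mathbb M_0$ is at least $\kappa\,\mu\otimes\nu$ for some $\kappa\in(0,1]$. Hence $\kappa\int\xi_n\mathrm d\mu\int\eta_n\mathrm d\nu\le1$. Both integrals are at least one by Jensen's inequality, so both are at most $1/\kappa$. Together with the sign conditions in Step 1, this gives

$$\|\ln\xi_n\|_{L^1(\mu)}\le2/\kappa,\qquad\|\ln\eta_n\|_{L^1(\nu)}\le2/\kappa. \tag{13}$$

The initial density of $\mathbb M_n$ is at least $\kappa\xi_n\mu$, so it exceeds $2\mu$ wherever $\xi_n>2/\kappa$. Since it converges to $\mu$ in $L^1$, that set has vanishing mass under both densities. The same holds at time $T$. Thus the event

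$$H_n=\{\xi_n(Y_0)\le2/\kappa,\ \eta_n(Y_T)\le2/\kappa\}$$

has a complement whose mass tends to zero, under $\mathbb M_n$ and under any fixed bridge.

*Step 3: a candidate limit.* Put $\tilde\xi_n=\min(\xi_n,2/\kappa)$ and $\tilde\eta_n=\min(\eta_n,2/\kappa)$. Along a subsequence these converge weak-$*$ in $L^\infty$ to some $\xi$ and $\eta$. Their tensor products then converge weak-$*$ to $\xi\otimes\eta$.

For $\delta>0$, concavity gives $\ln\tilde\xi_n\le\ln(\xi+\delta)+\tilde\xi_n/(\xi+\delta)-1$. Integrate, use (13), pass to the limit, and let $\delta\to0$. This shows that $\ln\xi\in L^1(\mu)$. Likewise $\ln\eta\in L^1(\nu)$.

For $m\le n$ we have $\int\tilde\xi_n\tilde\eta_n\,\mathrm d\mathbb K_m\le1$. Letting $n\to\infty$ and then $m\to\infty$ shows that $\mathbb S:=\xi\eta\,\mathbb K$ has mass at most one.

To see that no mass is lost, define

$$A_\delta=\{\xi(Y_0)\ge\delta,\ \eta(Y_T)\ge\delta\},\qquad \epsilon_\delta=\mu(\xi<\delta)+\nu(\eta<\delta).$$

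Then $\epsilon_\delta\to0$ as $\delta\to0$. Also $\limsup_n\mathbb M_n(A_\delta^c)\le\epsilon_\delta$ and $\mathbb K(A_\delta)\le\delta^{-2}$.

On $A_\delta$, Step 2 and dominated convergence give $\mathbb M_n-\tilde\xi_n\tilde\eta_n\mathbb K\to0$ in total variation. For any event $F$, the finite measure $1_{F\cap A_\delta}\mathbb K$ has an integrable endpoint density. Therefore, along the subsequence,

$$\mathbb M_n(F\cap A_\delta)\to\mathbb S(F\cap A_\delta).$$

Apply this to events depending on one endpoint and let $\delta\to0$. It follows that $\mathbb S$ is a bridge.

*Step 4: convergence of the whole sequence.* We use a bounded monotone test function, as in uniqueness proofs for the Schrödinger system. Put

$$X_n=\ln\frac{\xi_n}{\xi}(Y_0),\qquad Z_n=\ln\frac{\eta_n}{\eta}(Y_T),\qquad\Delta_n=\arctan X_n+\arctan Z_n .$$

Then $\mathrm d\mathbb M_n/\mathrm d\mathbb S=e^{X_n+Z_n}r_n$, where $r_n=\mathrm d\mathbb K_n/\mathrm d\mathbb K\uparrow1$.

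Each term of $\Delta_n$ is a uniformly bounded function of one endpoint, so $\int\Delta_n\,\mathrm d(\mathbb M_n-\mathbb S)\to0$. On $A_\delta\cap H_n$ the factor $e^{X_n+Z_n}$ is bounded uniformly in $n$, so we may replace $r_n$ by one there. Since $|\Delta_n|\le\pi$,

$$\limsup_n\int_{A_\delta\cap H_n}\Delta_n\,(e^{X_n+Z_n}-1)\,\mathrm d\mathbb S\le2\pi\epsilon_\delta .$$

The integrand is nonnegative, because $\Delta_n$ has the sign of $X_n+Z_n$. As $\delta$ is arbitrary, the integrand tends to zero in $\mathbb S$-probability.

By (13), $X_n$ and $Z_n$ are tight under $\mathbb S$. When both are bounded by $N$, we have $|\Delta_n|\ge|X_n+Z_n|/(1+N^2)$. Hence $X_n+Z_n\to0$, and $\mathrm d\mathbb M_n/\mathrm d\mathbb S\to1$, in probability. Since $\mathbb M_n$ has mass at most one, $\|\mathbb M_n-\mathbb S\|_1\to0$.

Finally, every bridge $\mathbb R$ satisfies

$$D_{\rm KL}(\mathbb R\|\mathbb K)=D_{\rm KL}(\mathbb R\|\mathbb S)+\int\ln\xi\,\mathrm d\mu+\int\ln\eta\,\mathrm d\nu .$$

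So the left side is well defined even if $\mathbb K$ has infinite mass, and $\mathbb S$ is its unique minimiser. ∎

### C.2 Proof of Corollary 3.3

Here $\mathbb P_0=(\nu/\rho^0_T)(Y_T)\,\mathbb Q^f$, so $\mathbb M_0$ is a smooth endpoint reweighting of $\mathbb Q^f$. If $V$ depends only on $t$, the same is true of $\mathbb K$, and the two Schrödinger problems coincide.

Conversely, suppose that $\mathbb S=\mathbb S^*$. Work under normalised $\mathbb B$ and put $I_t=\int_0^tV_s(Y_s)\,\mathrm ds$. Then $I_T=F(Y_0)+H(Y_T)$ for integrable functions $F,H$. Conditioning on the path up to time $t$ gives $I_t=F(Y_0)+\gamma_t(Y_t)$ for some function $\gamma_t$.

For $s<t$ we get $\gamma_t(Y_t)-\gamma_s(Y_s)=I_t-I_s\ge0$. The pair $(Y_s,Y_t)$ has a positive density, so $\operatorname{ess\,sup}\gamma_s\le\operatorname{ess\,inf}\gamma_t$. Hence $\gamma_t$ is essentially constant for all but countably many $t$. The continuous process $I$ is therefore deterministic. Differentiating in $t$ shows that $V$ depends only on $t$. ∎

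### C.3 Proof of Theorem 3.4

Write $x_n=D_{\rm KL}(\mathbb S^*\|\mathbb Q_n)$ and $y_n=D_{\rm KL}(\mathbb S^*\|\mathbb P_n)$. By (3), these equal $\frac12\|a_n-a^*\|_{z^*}^2$ and $\frac12\|b_n-b^*\|_{z^*}^2$.

*Forward step.* The product form of $\mathbb S^*$ gives

$$D_{\rm KL}(\mathbb Q_{n+1}\|\mathbb Q^f)\ge D_{\rm KL}(\mathbb S^*\|\mathbb Q^f)+\int\psi\,(\rho_T^{n+1}-\nu)\,\mathrm dx .$$

Let $\zeta=\|\rho_T^{n+1}-\nu\|_1$. By data processing and Pinsker's inequality, the minimum in (8) is at least

$$\lambda_nD_{\rm KL}(\mathbb S^*\|\mathbb Q^f)+\tfrac\alpha2\zeta^2-\tfrac12\lambda_n\Omega\zeta\ \ge\ \lambda_nD_{\rm KL}(\mathbb S^*\|\mathbb Q^f)-\frac{\lambda_n^2\Omega^2}{8\alpha}.$$

Now (11) with $\mathbb R=\mathbb S^*$ gives

$$x_{n+1}\le(1-\alpha-\lambda_n)x_n+\alpha y_n+\frac{\lambda_n^2\Omega^2}{8\alpha}.$$

*Backward step.* By (3), $\frac12\|\bar a_n-b^*\|_{z^*}^2\le x_n$. Convexity of the squared norm gives $y_{n+1}\le(1-\alpha)y_n+\alpha x_n$.

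*Combination.* Let $w_n=1+\lambda_n/(2\alpha)$, which is nonincreasing and lies in $[1,\frac32]$. Put $\Phi_n=x_n+w_ny_n$. Then

$$
\Phi_{n+1}\le\Big(1-\frac{\lambda_n}2\Big)x_n+\Big(w_n-\frac{\lambda_n}2\Big)y_n+\frac{\lambda_n^2\Omega^2}{8\alpha}
\le\Big(1-\frac{\lambda_n}3\Big)\Phi_n+\frac{\lambda_n^2\Omega^2}{8\alpha}. \tag{14}
$$

For part 1, put $m=n+6/\alpha$, so that $\lambda_n=6/m$. We have $(1-2/m)m^{-2}\le(m+1)^{-2}$ and $(m-1)m^{-2}\le(m+1)^{-1}$. Induction in (14) gives

$$\Phi_n\le\frac{9\Omega^2}{2\alpha m}+\frac{36\,\Phi_0}{\alpha^2m^2}.$$

The claim follows from $\mathcal E_n\le\Phi_n$ and $\Phi_0\le\frac32\mathcal E_0$.

For part 2, $\sqrt{\Phi_n}$ is a norm of $z_n-z^*$ that is dominated by $\|\cdot\|_{z^*}$. Each error therefore adds at most $\varepsilon$ to it. Put $e_n=\big(\sqrt{\Phi_n}-\Omega\sqrt{3\lambda/(8\alpha)}\big)_+$. Then (14) and the triangle inequality give $e_{n+1}\le(1-\lambda/6)e_n+\varepsilon$, so $\limsup_n e_n\le6\varepsilon/\lambda$. ∎

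## D Controlled Monte Carlo Diffusions (proof of Theorem 3.5)

Write $I(\rho\|\pi)=\int|\nabla\ln(\rho/\pi)|^2\rho$ and $I(\rho)=\int|\nabla\ln\rho|^2\rho$.

*Reduction to a curve.* Let $\rho'_t$ be a positive, piecewise smooth curve from $\mu$ to $\nu$ with $\partial_t\rho'+\nabla\cdot(\rho'w)=0$. The control

$$v'=w+\tfrac12\nabla\ln(\rho'/\pi)$$

defines a CMCD pair $z'$ with marginals $\rho'_t$. Put $\mathcal I=\int_0^TI(\rho'_t\|\pi_t)\,\mathrm dt$. By (3),

$$\mathcal L(z')=\tfrac12\mathcal I,\qquad\|z_0-z'\|_{z'}^2=2\|v'\|_{z'}^2\le4\|w\|_{z'}^2+\mathcal I .$$

Since $\alpha\le\frac12$ and $s\ge1$, Theorem 3.1 and (5) bound both quantities in Theorem 3.5 by

$$\tfrac32\mathcal I+\tfrac2s\|w\|_{z'}^2. \tag{15}$$

We build the curve in two stages, with parameters $A>0$ and $0<\tau\le T/2$.

*Stage 1: fast Langevin dynamics.* Take $w=-A\nabla\ln(\rho'/\pi)$ and $\rho_0'=\mu$. This is a linear parabolic equation for $\rho'$, and

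$$\frac{\mathrm d}{\mathrm dt}D_{\rm KL}(\rho'_t\|\pi_t)=-A\,I(\rho'_t\|\pi_t)-\int\rho'_t\,\partial_t\ln\pi_t .$$

Integrating gives $\int_0^TI(\rho'_t\|\pi_t)\,\mathrm dt\le B/A$, as in the stationarity bounds of Balasubramanian et al. (2022). The contribution to $\|w\|_{z'}^2$ is at most $AB$.

Stop at a time $t_0\in[T-2\tau,T-\tau]$ at which $\varrho:=\rho'_{t_0}$ satisfies $I(\varrho\|\pi_{t_0})\le B/(A\tau)$. Then $I(\varrho)\le2B/(A\tau)+2\Gamma^2$.

*Stage 2: a short transport to $\nu$.* We use a periodic version of the linear stochastic interpolant (Albergo et al., 2023). Choose a smooth $\chi\ge0$, supported in $[-\Lambda,\Lambda]^d$, whose translates by $\Lambda\mathbb Z^d$ sum to one. Give $(X,D)\in\mathbb T\times\mathbb R^d$ the density $\varrho(x)\nu(x+\delta)\chi(\delta)$. On the torus, $X\sim\varrho$ and $X+D\sim\nu$ are then independent.

For $t\ge t_0$, let $\rho'_t$ be the law of $X_t=X+uD$, where $u=(t-t_0)/(T-t_0)$. Its density

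$$\rho'_t(x)=\int\varrho(x-u\delta)\,\nu\big(x+(1-u)\delta\big)\,\chi(\delta)\,\mathrm d\delta$$

is smooth and positive, and runs from $\varrho$ to $\nu$. Its velocity is $w_t=\mathbb E[D\mid X_t]/(T-t_0)$, which contributes at most $d\Lambda^2/\tau$ to $\|w\|_{z'}^2$.

Differentiating the density gives

$$\nabla\ln\rho'_t(X_t)=\mathbb E\big[\nabla\ln\varrho(X)+\nabla\ln\nu(X+D)\,\big|\,X_t\big].$$

The two scores are independent and centred, so $I(\rho'_t)\le I(\varrho)+\Gamma^2$. Hence $I(\rho'_t\|\pi_t)\le4B/(A\tau)+8\Gamma^2$ on an interval of length at most $2\tau$.

*Conclusion.* Altogether,

$$\mathcal I\le\frac{9B}A+16\Gamma^2\tau,\qquad\|w\|_{z'}^2\le AB+\frac{d\Lambda^2}\tau ,$$

so (15) is at most

$$\frac{27B}{2A}+\frac{2AB}s+24\Gamma^2\tau+\frac{2d\Lambda^2}{\tau s}.$$

Choose $A=\sqrt{27s}/2$ and $\tau=\min\{T/2,\ \Lambda\sqrt d/(\Gamma\sqrt{12s})\}$. The first two terms sum to at most $11B/\sqrt s$. The last two sum to at most $14\Gamma\Lambda\sqrt d/\sqrt s+4d\Lambda^2/(Ts)$. ∎
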